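# Parameterized Convex Universal Approximators with Few Affine Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized max-affine (PMA) networks are known to approximate every continuous function that is convex in its decision variable, but this theorem does not bound the number of affine pieces. In this study, that number is bounded in terms of the best conceivable benchmark: the number $N$ of pieces needed when each condition is treated separately. For $n$ condition variables and $m$ decision variables, $(n+1)(N-1)+1$ pieces always suffice at the same accuracy, and this count is exactly optimal when $m\ge 2n+2$. A second bound is polynomial in $N$ and independent of $n$. For Lipschitz targets and a slightly relaxed accuracy, the bound is a polynomial of degree $O(\sqrt m\log m)$ in $N$ and a condition number, and this degree is optimal up to the logarithm. For twice differentiable targets, the minimal size is determined asymptotically, including its leading constant. All upper bounds extend to parameterized log-sum-exp (PLSE) networks.

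## I. Introduction

In many decision-making problems, a cost $f(x,u)$ is minimized over a decision $u$ after a condition $x$ is observed. A surrogate for the cost that is convex in $u$ turns each decision into a convex program [1], [2]. If the surrogate is a maximum of $I$ affine functions of $u$, each piece adds one constraint to that program. The number $I$ therefore governs the size of the problem solved online.

Kim and Kim [3] introduced PMA and PLSE networks by letting the coefficients of the convex networks of [4] vary continuously with the condition. Their main theorem states that these networks are universal, with no estimate of $I$. Much more is known when there is no condition variable. A Lipschitz convex function needs $O(\epsilon^{-m/2})$ pieces [5], the leading constant is known for smooth convex bodies and functions [6]–[8], and sharp Sobolev rates were obtained recently [9].

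These results cannot simply be applied at each $x$, because good approximants need not admit a continuous selection [10]. The closest work on this difficulty is the preprint [11]. It uses covers of multiplicity $n+1$ to combine $n+1$ continuously weighted copies of an architecture, each of which passes through an idle state to change its weights. It also exhibits topological obstructions to continuous weights. Adapted to maxima, this device gives $(n+1)N$ pieces. It does not determine the true requirement of max-affine networks, and the resulting bound grows without limit with $n$.

Both issues are addressed in this study. The exact worst-case count is found for $m\ge2n+2$, and the dependence on $n$ is removed by a different construction. That construction keeps a probability density on the affine functions, reweights it along a fixed finite tree, and outputs one barycenter per node. No discrete choice depending on $x$ is made, so the pieces are continuous. It is also shown that continuity costs nothing to leading order for smooth targets.

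Section II collects the background. Section III states the results, Section IV gives two examples, and Section V lists the remaining questions. The proofs of the theorems are in the appendices.

## II. Preliminaries

Throughout, $X\subset\mathbb R^n$ is nonempty and compact, and $U\subset\mathbb R^m$ is nonempty, compact and convex. A *target* is a continuous function $f:X\times U\to\mathbb R$ such that every $f_x:=f(x,\cdot)$ is convex. Write $[N]=\{1,\dots,N\}$ and $t_\pm=\max\{\pm t,0\}$. An affine function $\ell(u)=\langle a,u\rangle+b$ is identified with $(a,b)\in\mathbb R^{m+1}$.

### A. Covering results

Let $\Delta=\{(x_0,\dots,x_n):x_j\ge0,\ \sum_jx_j=1\}$. The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [12] is used in its open form: *if relatively open sets $O_j\subset\{x\in\Delta:x_j>0\}$, $0\le j\le n$, cover $\Delta$, then they have a common point.*

Let $\kappa_m$ be the volume of the unit ball of $\mathbb R^m$, and let $\vartheta_m$ be the least density of a covering of $\mathbb R^m$ by equal balls. The least number of balls of radius $r$ covering a Jordan measurable set $J$ of positive volume is asymptotic to $\vartheta_m\operatorname{vol}(J)/(\kappa_mr^m)$ as $r\to0$; see [6].

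For a cube $Q$ and a matrix $A\succ0$, let $K(Q,A,\epsilon)$ be the least number of translates of $\{w:w^\top Aw\le4\epsilon\}$ covering $Q$. Taking $J=A^{1/2}Q$ gives

$$
\lim_{\epsilon\to0}\epsilon^{m/2}K(Q,A,\epsilon)=c_m\operatorname{vol}(Q)\sqrt{\det A},\qquad c_m:=\frac{\vartheta_m}{2^m\kappa_m}. \tag{1}
$$

Since $K$ is monotone in $A$ and the limit is continuous, the convergence is uniform on compact sets of positive definite matrices.

### B. Related works and existing universal approximators

Let $\ell_i^x(u)=\langle a_i(x),u\rangle+b_i(x)$, $i\in[I]$, with $a_i$ and $b_i$ continuous on $X$. The networks with these *pieces* are

$$
f^{\rm PMA}(x,u)=\max_{i\in[I]}\ell_i^x(u),\qquad f^{\rm PLSE}(x,u)=T\ln\sum_{i\in[I]}e^{\ell_i^x(u)/T},
$$

where $T>0$ is the temperature. By [3, Theorem 1],

$$
0\le f^{\rm PLSE}-f^{\rm PMA}\le T\ln I. \tag{2}
$$

The theorem to be strengthened is [3, Theorem 3]: for every target $f$ and every $\epsilon>0$, some PMA network satisfies $\|f^{\rm PMA}-f\|_\infty<\epsilon$.

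## III. Main Result

This section presents i) a universal approximation theorem with bounds on the number of pieces, ii) lower bounds, and iii) the exact asymptotic size for smooth targets.

### A. Size of an approximator

**Definition 1.** Let $I_f(\epsilon)$ be the least number of pieces of a PMA network with uniform error less than $\epsilon$. Let $N_f(\epsilon)$ be the least $N$ such that each $f_x$, separately, is at uniform distance less than $\epsilon$ from a maximum of $N$ affine functions.

Clearly $N_f(\epsilon)\le I_f(\epsilon)$.

An affine function $\ell$ is called *admissible* at $x$ if $\ell<f_x+\epsilon$ on $U$. It *serves* $(x,u)$ if $\ell(u)>f(x,u)-\epsilon$. Both properties are preserved by convex combinations. By compactness, a PMA network has error less than $\epsilon$ exactly when its pieces are always admissible and every $(x,u)$ is served.

Given a compact $Z\subset X\times U$, a tuple of affine functions is *feasible at $x$ for $Z$* if all its members are admissible at $x$ and each $(x,u)\in Z$ is served by one of them. A fixed tuple is feasible on an open subset of $X$, because the complement is the projection of a compact set.

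Each $f_x$ is the supremum of its affine minorants, so a feasible tuple for $X\times U$ exists at every $x$. Compactness of $X$ then gives $N_f(\epsilon)<\infty$.

### B. Universal approximation theorem

**Theorem 1 (Universal approximation with few pieces).** *Let $f$ be a target, $\epsilon>0$, $N=N_f(\epsilon)$ and $D=m+2$. Then*

$$
I_f(\epsilon)\le(n+1)(N-1)+1, \tag{3}
$$

*and, for every $n$,*

$$
I_f(\epsilon)\le(8DN)^{64D\ln D}. \tag{4}
$$

*If every $f_x$ is $L$-Lipschitz, $\eta>0$, and $\Lambda=1+L\operatorname{diam}(U)/\eta$, then*

$$
I_f(\epsilon+\eta)\le(8DN\Lambda)^{64\sqrt D\ln D}. \tag{5}
$$

*Proof.* See Appendix A. ∎

Bounds (3) and (4) need no assumption beyond those of [3, Theorem 3], and they lose no accuracy relative to the benchmark.

### C. Optimality of the bounds

In the next two theorems, $U$ is the Euclidean unit ball, $X$ has nonempty interior, and $\epsilon>0$ is arbitrary.

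**Theorem 2 (The count (3) is exact).** *Let $n\ge1$, $N\ge2$ and $m\ge2n+2$. There are a target $f$ and $\eta>0$ such that $N_f(\epsilon)=N$ and*

$$
I_f(\epsilon)=I_f(\epsilon+\eta)=(n+1)(N-1)+1 .
$$

**Theorem 3 (The degree must grow at least like $\sqrt m$).** *Let $k,N\ge2$, $m\ge k(k+1)/2$ and $n\ge(2N)^{k^2}$. There are a target $f$, Lipschitz in $u$, and $\eta>0$ such that $N_f(\epsilon)\le N$, $\Lambda\le90N^6$, and*

$$
I_f(\epsilon)\ge I_f(\epsilon+\eta)\ge\tfrac12(7\sqrt k)^{-k/2}N^{(k-1)/2}.
$$

*Proofs.* See Appendix B. ∎

One may take $k=\sqrt{2m}-O(1)$. Letting $N\to\infty$ shows that the exponent in (5) cannot be below $(k-1)/14$. That exponent is therefore optimal up to a factor $O(\log m)$. In particular, for $m\ge10$, no bound independent of $n$ is linear in $N$.

### D. Smooth targets

**Theorem 4 (Exact asymptotic size).** *Let $U$ have nonempty interior. Let $f$ be a target such that each $f_x$ extends to a $C^2$ function near $U$ and $H=\nabla_u^2f$ is continuous on $X\times U$. Then*

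$$
\lim_{\epsilon\to0}\epsilon^{m/2}I_f(\epsilon)=\lim_{\epsilon\to0}\epsilon^{m/2}N_f(\epsilon)=c_m\max_{x\in X}\int_U\sqrt{\det H(x,u)}\,du .
$$

*Proof.* See Appendix C. ∎

For a single condition, this is the classical formula [6]–[8]. The new assertion is that continuous coefficients attain the same constant, without the factor $n+1$.

### E. Implementation guidelines

**Corollary 1.** *Fix any classes dense in $C(X,\mathbb R^m)$ and $C(X,\mathbb R)$, such as feedforward neural networks. There is a PMA network with $I_f(\epsilon)$ pieces, coefficients in these classes, and error less than $\epsilon$. The PLSE network with the same pieces has error less than $\epsilon$ for all sufficiently small $T$.*

*Proof.* A network attaining $I_f(\epsilon)$ has error strictly below $\epsilon$. Changing each $a_i$ and $b_i$ by at most $\delta$ changes its values by at most $\delta(1+\max_U\|u\|)$. Choose $\delta$ small and apply (2). ∎

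**Remark 1 (Scope).** The results count affine pieces; they do not bound the size of the network that computes $a_i$ and $b_i$. By (2), the lower bounds of Theorems 2 and 3 also apply to PLSE networks of error less than $\epsilon$ with $T\ln I\le\eta$. No lower bound is claimed at larger temperatures.

**Remark 2 (Origin of the tools).** The gluing behind (3) is the covering argument of [13] and [11], refined by sharing one piece among all colors. Lemma A.2 is a form of the Lewis position [14], obtained by the iteration of [15]. Its limiting case is Forster's position [16], which was recently applied to learning in [17]. Reweighting at a cost of order the square root of the dimension appears in [18] and [19]. The counting step in Theorem 2 is modeled on Tarsi's lemma [20], and the shifted grids in Appendix C are those of Kolmogorov and Ostrand [13].

## IV. Analytical Examples

The simulations of [3] use $f(x,u)=-\|x\|^2/(2n)+\|u\|^2/(2m)$ with $U=[-1,1]^m$. Theorem 4 gives

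$$
I_f(\epsilon)\sim\frac{\vartheta_m}{\kappa_m}(m\epsilon)^{-m/2}.
$$

Here the functions $f_x$ differ only by constants, so $I_f=N_f$ at every accuracy.

A gap already occurs in the plane. Let $X$ and $U$ be the unit circle and unit disk of $\mathbb C=\mathbb R^2$, let $f(x,u)=|\langle\sqrt x,u\rangle|$, and let $\epsilon\le1/2$. An affine function serving both $u=\sqrt x$ and $u=-\sqrt x$ exceeds $1-\epsilon$ at the origin, so it is not admissible. Hence $N_f(\epsilon)=2$. In a PMA network with two pieces and error less than $\epsilon$, the first piece would serve exactly one of the two roots. Serving is an open condition, so this would define a continuous square root on the circle. Therefore $I_f(\epsilon)\ge3$.

## V. Conclusion

The universal approximation theorem for PMA and PLSE networks was strengthened to a comparison with the best approximation at each separate condition. The worst-case number of pieces was found exactly for $m\ge2n+2$ and bounded independently of $n$ for every $m$. The minimal number was found asymptotically for smooth targets.

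Two questions remain open. The exact worst case for $m<2n+2$ has not been determined. Also, without the condition number $\Lambda$, the best degree in (4) has only been located between the orders $\sqrt m$ and $m\log m$.

## Appendix A: Proof of Theorem 1

Let $\omega$ denote the constant function $\min f$, which is admissible at every $x$.

**Lemma A.1.** *Let $Z\subset X\times U$ be compact, and suppose that a feasible $P$-tuple for $Z$ exists at every $x$. Then there is a tuple of length $(n+1)(P-1)+1$ that depends continuously on $x$ and is feasible for $Z$ at every $x$.*

*Proof.* By the Lebesgue number lemma, every subset of $X$ of sufficiently small diameter has a common feasible $P$-tuple. Take the barycentric subdivision of a sufficiently fine triangulation of a cube containing $X$. Color each vertex $\alpha$ by the dimension $c(\alpha)\in\{0,\dots,n\}$ of the face whose barycenter it is.

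Let $\varphi_\alpha$ be the piecewise linear hat functions. They sum to one, and at each point at most one of each color is positive. Choose $(\ell_{\alpha,1},\dots,\ell_{\alpha,P})$ feasible on $X\cap\{\varphi_\alpha>0\}$, and set

$$
\psi_\alpha=\min\{1,2(n+1)\varphi_\alpha\},\qquad
\pi_\alpha=\frac{(2(n+1)\varphi_\alpha-1)_+}{\sum_{\alpha'}(2(n+1)\varphi_{\alpha'}-1)_+}.
$$

The denominator is positive because some $\varphi_\alpha$ is at least $1/(n+1)$. Moreover, $\pi_\alpha>0$ implies $\psi_\alpha=1$. For $0\le c\le n$ and $i\in[P-1]$, define

$$
\ell^x_{c,i}=\omega+\sum_{c(\alpha)=c}\psi_\alpha(x)(\ell_{\alpha,i}-\omega),
\qquad
\ell_*^x=\sum_\alpha\pi_\alpha(x)\ell_{\alpha,P}.
$$

These are continuous in $x$ and are convex combinations of functions admissible at $x$.

Let $(x,u)\in Z$. Whenever $\pi_\alpha(x)>0$, the functions $\ell_{\alpha,1},\dots,\ell_{\alpha,P-1}$ occur among the $\ell^x_{c,i}$. If no $\ell^x_{c,i}$ serves $(x,u)$, then $\ell_{\alpha,P}$ serves it for every such $\alpha$, and hence so does $\ell^x_*$. ∎

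For $\ell=(a,b)$, put $v(\ell)=(a,b,1)\in\mathbb R^D$. A *weight* is a continuous, compactly supported function $p:X\times\mathbb R^{m+1}\to[0,\infty)$ such that no $p(x,\cdot)$ vanishes identically.

Fix $\lambda\in(0,1]$. Given $p$, $x$ and an invertible $D\times D$ matrix $A$, put $\xi=Av/\|Av\|$. Let $\mathbb E$ denote expectation over $\ell$ with density proportional to $\|Av(\ell)\|^\lambda p(x,\ell)$.

**Lemma A.2.** *For every weight, there is a continuous family of invertible matrices $A(x)$ such that $\mathbb E\,\xi\xi^\top\succeq\frac1{2D}\mathrm{Id}$ for every $x$.*

*Proof.* Given $A$, let $M=D\,\mathbb E\,\xi\xi^\top$, and let $\mu$ be its least eigenvalue. Since $p(x,\cdot)$ is positive on an open set, $\mu>0$.

Replace $A$ by $M^{-1/2}A$ and write $r=\xi^\top M^{-1}\xi$. In terms of the old $\xi$ and $\mathbb E$, the new matrix $M$ is

$$
M'=\frac{D\,\mathbb E\big[r^{\lambda/2-1}M^{-1/2}\xi\xi^\top M^{-1/2}\big]}{\mathbb E\,r^{\lambda/2}} .
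$$

Here $r\le1/\mu$ and $\mathbb E r=1$. By Jensen's inequality the denominator is at most one, so $M'\succeq\mu^{1-\lambda/2}\mathrm{Id}$.

Start from $A=\mathrm{Id}$. By compactness of $X$, the initial $\mu$ is at least some $\mu_0>0$ for all $x$. After $j$ steps, $\mu\ge\mu_0^{(1-\lambda/2)^j}$, which is at least $1/2$ for some $j$ independent of $x$. Each step preserves continuity in $x$. ∎

**Lemma A.3.** *There is a symmetric random vector $g\in\{\pm1\}^D$, taking at most $D^4$ values, such that $\mathbb E_g\langle c,g\rangle^2=\|c\|^2$ and $\mathbb E_g|\langle c,g\rangle|\ge\|c\|/\sqrt3$ for all $c\in\mathbb R^D$.*

*Proof.* Under the uniform distribution, all multilinear monomials of degree two or four have mean zero. By Carathéodory's theorem, the same holds for a distribution on at most $1+\binom D2+\binom D4$ sign vectors. Symmetrizing it leaves at most $D^4$ values, since $D\ge3$.

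The variable $Y=\langle c,g\rangle$ then satisfies $\mathbb E_gY^2=\|c\|^2$ and $\mathbb E_gY^4\le3\|c\|^4$. The claim follows from Hölder's inequality $(\mathbb E_gY^2)^3\le(\mathbb E_g|Y|)^2\,\mathbb E_gY^4$. ∎

**Lemma A.4.** *Let $0<\rho\le B$ and $\lambda\in(0,1]$. Suppose that for every $x$ there are affine functions $\ell_1,\dots,\ell_N$ satisfying, on $U$,*

$$
f_x-\epsilon-B<\ell_i<f_x+\epsilon,\qquad\max_i\ell_i>f_x-\epsilon+\rho. \tag{A.1}
$$

*Then $I_f(\epsilon)\le W^{64D^{1/(1+\lambda)}\ln D}$, where $W=4DN(B/\rho)^\lambda$.*

*Proof. Step 1: the initial weight.* Inequalities (A.1) persist under small changes of $x$ and of the $\ell_i$. Hence there are a finite partition of unity $\{\varphi_\alpha\}$ on $X$, tuples $(\ell_{\alpha,i})_{i\in[N]}$ and a radius $\delta>0$ with the following property: (A.1) holds wherever $\varphi_\alpha(x)>0$, even after each $\ell_{\alpha,i}$ is moved by at most $\delta$.

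Let $\chi$ be a continuous probability density supported in the ball of radius $\delta$, and set

$$
p_0(x,\ell)=\frac1N\sum_{\alpha,i}\varphi_\alpha(x)\chi(\ell-\ell_{\alpha,i}).
$$

Each $p_0(x,\cdot)$ is a probability density, and it is positive only where $f_x-\epsilon-B<\ell<f_x+\epsilon$ on $U$. For every $u\in U$, it gives mass at least $1/N$ to $\{\ell:\ell(u)>f(x,u)-\epsilon+\rho\}$.

*Step 2: the network.* Build a tree of weights with root $p_0$. At a node $p$, take $A(x)$ from Lemma A.2. The children of $p$ are the weights $w_gp$, where $g$ runs through the values in Lemma A.3 and

$$
w_g=\tfrac12\big(1+\langle\xi,g\rangle+\langle\xi,g\rangle^2\big).
$$

These factors satisfy

$$
w_g>0,\qquad\mathbb E_gw_g=1,\qquad w_g-w_{-g}=\langle\xi,g\rangle. \tag{A.2}
$$

To the node $p$, attach the piece

$$
\ell_p^x=\frac{\int\ell\,\|A(x)v(\ell)\|^{\lambda-1}p(x,\ell)\,d\ell}{\int\|A(x)v(\ell)\|^{\lambda-1}p(x,\ell)\,d\ell}.
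$$

It is continuous in $x$, and it is admissible because it is an average of admissible functions.

Put $\beta=D^{-1/(1+\lambda)}/14$, and let $d$ be the least integer with $(1+\beta)^d>W$. The network consists of the pieces at depths $0,\dots,d$. Since $\ln(1+\beta)\ge14\beta/15$ and $W\ge12$, one has $d+1\le16D^{1/(1+\lambda)}\ln W$. The number of pieces is at most $D^{4(d+1)}$, which is within the stated bound. It remains to show that every $(x,u)$ is served.

*Step 3: a potential.* Fix $(x,u)$ and write

$$
s(\ell)=\ell(u)-f(x,u)+\epsilon=\langle v(\ell),z\rangle,\qquad z=(u,1,\epsilon-f(x,u)).
$$

Define

$$
\Phi(p)=\frac{\int s_+^\lambda\,p(x,\ell)\,d\ell}{\int s_-^\lambda\,p(x,\ell)\,d\ell}\in(0,\infty].
$$

By Step 1, $\Phi(p_0)\ge(\rho/B)^\lambda/N=4D/W$. We claim that if $\ell_p^x$ does not serve $(x,u)$, then

$$
\Phi(p)\le4D,\qquad\text{and}\qquad\Phi(w_gp)\ge(1+\beta)\Phi(p)\ \text{ for some }g. \tag{A.3}
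$$

Let $\zeta=A^{-\top}z/\|A^{-\top}z\|$ and $t=\langle\xi,\zeta\rangle=s/(\|Av\|\,\|A^{-\top}z\|)$. Then

$$
|t|\le1,\qquad\mathbb Et^2\ge\frac1{2D},\qquad\Phi(p)=\frac{\mathbb Et_+^\lambda}{\mathbb Et_-^\lambda}.
$$

The number $\mathbb Et$ is a positive multiple of $s(\ell_p^x)\le0$. Therefore

$$
\mathbb Et_-^\lambda\ge\mathbb Et_-\ge\tfrac12\mathbb E|t|\ge\frac1{4D},
$$

which proves the first part of (A.3).

For the second part, let $\mathbb E_\pm$ be the expectations obtained by reweighting $\mathbb E$ with $t_\pm^\lambda$ and normalizing. Then

$$
\Phi(w_gp)=\Phi(p)\,\frac{\mathbb E_+w_g}{\mathbb E_-w_g}.
$$

Put $c=\mathbb E_+\xi-\mathbb E_-\xi$. By Hölder's inequality and $|t|^{1+\lambda}\ge t^2$,

$$
\|c\|\ge\langle c,\zeta\rangle
=\frac{\mathbb Et_+^{1+\lambda}}{\mathbb Et_+^\lambda}+\frac{\mathbb Et_-^{1+\lambda}}{\mathbb Et_-^\lambda}
\ge\frac{\mathbb E|t|^{1+\lambda}}{\mathbb E|t|^\lambda}
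\ge\big(\mathbb E|t|^{1+\lambda}\big)^{\frac1{1+\lambda}}
\ge(2D)^{-\frac1{1+\lambda}}\ge7\beta .
$$

Let $e_g=\mathbb E_+w_g-\mathbb E_-w_g$. By (A.2), $\mathbb E_ge_g=0$ and $e_g-e_{-g}=\langle c,g\rangle$. The symmetry of $g$ and Lemma A.3 give

$$
\mathbb E_g(e_g)_+=\tfrac12\mathbb E_g|e_g|\ge\tfrac14\mathbb E_g|\langle c,g\rangle|\ge\frac{\|c\|}{4\sqrt3}\ge\beta=\beta\,\mathbb E_g\mathbb E_-w_g .
$$

Thus $e_g\ge\beta\,\mathbb E_-w_g$ for some $g$, which proves (A.3).

If no piece served $(x,u)$, repeated use of (A.3) would give a node at depth $d$ with $\Phi\ge(1+\beta)^d\,4D/W>4D$. This contradicts the first part of (A.3) at that node. ∎

**Proof of Theorem 1.** Bound (3) is Lemma A.1 with $Z=X\times U$.

For (4), cover $X$ by finitely many compact sets, on each of which one $N$-tuple is feasible. Then (A.1) holds with some $0<\rho\le B$ independent of $x$. Apply Lemma A.4 with $\lambda$ so small that $(B/\rho)^\lambda\le2$.

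For (5), fix $x$ and an $N$-tuple feasible at accuracy $\epsilon$. Its slopes can be reduced as follows. The function $\tilde f(u)=\min_{u'\in U}\{f_x(u')+L\|u-u'\|\}$ is a convex $L$-Lipschitz extension of $f_x$ to $\mathbb R^m$. Let $\ell$ be a member of the tuple, with slope $a$, and let $u^*$ minimize $\tilde f-\ell$ on $U$. The optimality condition gives $a'\in\partial\tilde f(u^*)$ with $\langle a'-a,u-u^*\rangle\ge0$ on $U$. The function $\ell(u^*)+\langle a',u-u^*\rangle$ is admissible, is $L$-Lipschitz, and dominates $\ell$ on $U$. It may therefore replace $\ell$.

Next, replace any member that serves no point by a copy of one that does. Every member now exceeds $f_x-\epsilon-2L\operatorname{diam}(U)$ on $U$. Hence (A.1) holds at accuracy $\epsilon+\eta$, with $\rho=\eta$ and $B=2\Lambda\eta$. Lemma A.4 with $\lambda=1$ gives (5). ∎

## Appendix B: Proofs of Theorems 2 and 3

The set $X$ contains an affine copy of $\Delta$. A target on that copy extends to $X$ by nearest-point projection, which preserves $N_f$ and cannot decrease $I_f$. It therefore suffices to take $X=\Delta$. Since $f$, $\epsilon$ and $\eta$ can be rescaled together, it also suffices to treat one value of $\epsilon$.

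**Lemma B.1.** *Let $Q\subset\partial U$ be nonempty and compact, $B\ge1$ and $0<\gamma\le1$. For $0\le j\le n$, let $h_j$ be a maximum of $N$ affine functions, each bounded in absolute value by $B$ on $U$, and suppose that $h_j\ge0$ on $Q$. Put $\epsilon=B+1$ and $L=10B^3/\gamma^2$.*

*There is a target $f$, $L$-Lipschitz in $u$, with $N_f(\epsilon)\le N$, such that the pieces of every PMA network with error less than $\epsilon+\gamma$ satisfy*

$$
\max_i\ell_i^x(q)>-2\gamma\qquad(q\in Q), \tag{B.1}
$$

$$
\ell_i^x(u)<2\gamma+\max_{j:\,x_j>0}h_j(u)\qquad(u\in U,\ \operatorname{dist}(u,Q)\ge\gamma). \tag{B.2}
$$

*Proof.* Each $h_j$ is $B$-Lipschitz because $U$ is the unit ball. Put $t_j=x_j/\max_lx_l$ and

$$
G(x,u)=\max_j\{t_jh_j(u)-(1-t_j)B\},\qquad
S(u)=2\epsilon-\gamma-L\Big(1-\max_{q\in Q}\langle q,u\rangle\Big).
$$

Define $f=\max\{G+\gamma,S\}-\epsilon$. This is a target, and it is $L$-Lipschitz in $u$.

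One has $|G|\le B$ and $G\le\max_{j:\,x_j>0}h_j$. Also $S\le2\epsilon-\gamma$ on $U$, with equality on $Q$. Since $1-\langle q,u\rangle\ge\|u-q\|^2/2$ on $U$,

$$
S(u)\le2\epsilon-5B\le-B\qquad\text{if }\operatorname{dist}(u,Q)\ge\gamma/B .
$$

Thus $f\ge\epsilon-\gamma$ on $Q$, and $f=G+\gamma-\epsilon$ at distance at least $\gamma$ from $Q$. These facts give (B.1) and (B.2).

Finally, fix $x$ and choose $j$ with $t_j=1$. Then $h_j\le G<f_x+\epsilon$ and $h_j\ge-B>G+\gamma-2\epsilon$. If $\operatorname{dist}(u,Q)<\gamma/B$, then $h_j(u)>-\gamma\ge S(u)-2\epsilon$. Otherwise, $h_j(u)\ge-B>S(u)-2\epsilon$. Hence $\|h_j-f_x\|_\infty<\epsilon$. ∎

**Proof of Theorem 2.** *Step 1: the target.* Split the first $2n+2$ coordinates of $u$ into blocks $u_0,\dots,u_n\in\mathbb R^2$. Choose distinct unit vectors $e_1,\dots,e_N\in\mathbb R^2$. For $\tau\in[N]^{n+1}$, put

$$
q_\tau=\frac{(e_{\tau_0},\dots,e_{\tau_n},0)}{\sqrt{n+1}},\qquad
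h_j(u)=\max_{s\in[N]}\big(\sqrt{n+1}\,\langle e_s,u_j\rangle-1\big).
$$

Let $Q$ be the set of all $q_\tau$, so that $h_j=0$ on $Q$.

For nonempty $C\subset[N]^{n+1}$, let $\bar u_C$ be the mean of $\{q_\tau:\tau\in C\}$. If $\tau_j$ is not constant on $C$, then strict convexity of Euclidean balls gives $h_j(\bar u_C)<0$ and $\|\bar u_C\|<1$. There are finitely many such pairs $(C,j)$. Choose $\gamma\in(0,1]$ so that $h_j(\bar u_C)\le-4\gamma$ and $\operatorname{dist}(\bar u_C,Q)\ge\gamma$ for all of them.

Apply Lemma B.1 with $B=\sqrt{n+1}+1$, and set $\eta=\gamma$. Consider a network with $I$ pieces and error less than $\epsilon+\eta$. By (B.1), the sets

$$
C_i(x)=\{\tau:\ell_i^x(q_\tau)\ge-2\gamma\}
$$

cover $[N]^{n+1}$. On each nonempty $C_i(x)$, some coordinate $\tau_j$ with $x_j>0$ is constant. Otherwise, (B.2) would give $\ell_i^x(\bar u_{C_i(x)})<-2\gamma$, contrary to the definition of $C_i(x)$.

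*Step 2: linear forms.* Define the continuous functions

$$
w_{ijs}(x)=x_j\Big(-2\gamma-\max_{\tau:\,\tau_j\ne s}\ell_i^x(q_\tau)\Big)_+ .
$$

Then $w_{ijs}(x)>0$ exactly when $x_j>0$ and $C_i(x)\subset\{\tau_j=s\}$.

Let $E$ be the space of arrays $y=(y_0,\dots,y_n)$ whose blocks $y_j\in\mathbb R^N$ each have coordinate sum zero. Its dimension is $(n+1)(N-1)$. Put

$$
F_i^x(y)=\sum_{j,s}w_{ijs}(x)y_{js},\qquad Y_j=\{y\in E:\|y_j\|=\max_l\|y_l\|=1\},
$$

$$
O_j=\{x\in\Delta:\max_iF_i^x(y)>0\text{ for all }y\in Y_j\}.
$$

Each $O_j$ is open because $Y_j$ is compact. If $x_j=0$, all forms vanish on arrays supported in block $j$. Thus $O_j\subset\{x_j>0\}$.

*Step 3: the sets $O_j$ cover $\Delta$.* Fix $x$. For each nonempty $C_i(x)$, consider the box

$$
\mathcal B_i=\{\tau:\tau_j=s\text{ whenever }w_{ijs}(x)>0\}\supset C_i(x).
$$

By Step 1, these boxes cover $[N]^{n+1}$, and each fixes at least one coordinate. Take an inclusion-minimal subcover, and let $j$ be a coordinate fixed by one of its boxes.

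Given $y\in Y_j$, let $J=\{l:y_l\ne0\}$, which contains $j$. The boxes of the subcover that fix no coordinate in $J$ form a proper subfamily, so they miss some $\tau$. They still miss $\tau$ after its coordinates in $J$ are changed. Every nonzero block $y_l$ has a positive entry, so we may arrange that $y_{l\tau_l}>0$ for all $l\in J$.

This $\tau$ lies in a box $\mathcal B_i$ that fixes a coordinate in $J$. Every term of $F_i^x(y)$ is then nonnegative, and at least one is positive. Hence $x\in O_j$.

*Step 4: counting.* By the KKM lemma, some $x$ lies in every $O_j$. At this point, $\max_iF_i^x(y)>0$ for every nonzero $y\in E$.

If $I\le\dim E$, the first $I-1$ forms vanish at some $y\ne0$, whose sign can be chosen so that $F_I^x(y)\le0$. This is impossible, so $I\ge(n+1)(N-1)+1$. Together with (3) and $N_f(\epsilon)\le N$, this gives all the stated equalities. ∎

**Proof of Theorem 3.** *Step 1: the target.* Identify a subspace of $\mathbb R^m$ with the symmetric $k\times k$ matrices under the Frobenius inner product. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^k$, and let $Q=\{\theta\theta^\top:\|\theta\|=1\}$. Put

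$$
\delta=\frac\pi{2N},\qquad z_s=\Big(\cos\frac{\pi s}N,\sin\frac{\pi s}N,0,\dots,0\Big),\quad s\in[N].
$$

Every unit vector $\theta$ satisfies $\min_s|\langle z_s,\theta\rangle|\le\delta$.

By the volume argument, the orthogonal group has a $\delta$-net in operator norm with at most $(1+2/\delta)^{k^2}\le(2N)^{k^2}$ elements. List them as $R_0,\dots,R_n$, allowing repetitions. Put $z_{js}=R_jz_s$ and

$$
h_j(u)=\max_{s\in[N]}\big(\delta^2-\langle z_{js}z_{js}^\top,u\rangle\big).
$$

Then $h_j\ge0$ on $Q$. Apply Lemma B.1 with $B=2$ and $\gamma=\delta^2/2$, and set $\eta=\gamma$. This gives $\Lambda=1+160/\gamma^3\le90N^6$.

*Step 2: a difficult condition.* Consider a network with $I$ pieces and error less than $\epsilon+\eta$. Define

$$
\phi_i^x(\theta)=\min\Big\{1,\big(3+\ell_i^x(\theta\theta^\top)/\gamma\big)_+\Big\},\qquad M_i(x)=\int\phi_i^x\,d\sigma .
$$

Call $i$ *heavy* at $x$ if $M_i(x)>1/(2I)$. By (B.1), $\sum_iM_i(x)\ge1$, so a heavy index exists. For heavy $i$, put

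$$
\bar u_i(x)=\frac1{M_i(x)}\int\theta\theta^\top\phi_i^x(\theta)\,d\sigma(\theta).
$$

This matrix lies in $U$, is positive definite with trace one, and satisfies $\ell_i^x(\bar u_i)\ge-3\gamma$.

Let $O_j$ be the open set of points with $x_j>0$ at which $z_{js}^\top\bar u_iz_{js}<4\delta^2$ for some $s$ and some heavy $i$. These sets cover $\Delta$. Indeed, fix $x$ and a heavy $i$.

- If $\operatorname{dist}(\bar u_i,Q)\ge\gamma$, then (B.2) gives $j$ and $s$ with $x_j>0$ and $z_{js}^\top\bar u_iz_{js}<\delta^2+5\gamma<4\delta^2$.
- Otherwise, every $j$ has an $s$ with $z_{js}^\top\bar u_iz_{js}<\delta^2+\gamma$, because $h_j$ is $1$-Lipschitz and nonnegative on $Q$.

By the KKM lemma, fix $x\in\bigcap_jO_j$. For heavy $i$, let $E_i$ be the set of unit vectors $z$ with $z^\top\bar u_iz\le9\delta^2$. Every orthogonal $R$ is within $\delta$ of some $R_j$, and $\bar u_i^{1/2}$ has operator norm at most one. Hence some $Rz_s$ lies in some $E_i$. Averaging over $R$ with respect to Haar measure gives

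$$
1\le N\sum_{i\text{ heavy}}\sigma(E_i). \tag{B.3}
$$

*Step 3: a volume estimate.* For $A\succ0$,

$$
\sigma\{z:z^\top Az\le1\}\le(\det A)^{-1/2}, \tag{B.4}
$$

because the segments joining this set to the origin lie in the ellipsoid $\{z^\top Az\le1\}$.

For heavy $i$, one has $\int\theta^\top\bar u_i^{-1}\theta\,\phi_i^x\,d\sigma=kM_i$. Markov's inequality, $\phi_i^x\le1$ and (B.4) yield

$$
\frac1{4I}<\frac{M_i}2\le\sigma\{\theta:\theta^\top\bar u_i^{-1}\theta\le2k\}\le(2k)^{k/2}(\det\bar u_i)^{1/2}.
$$

A second use of (B.4) gives

$$
\sigma(E_i)\le(3\delta)^k(\det\bar u_i)^{-1/2}\le4I\big(3\delta\sqrt{2k}\big)^k\le4I\big(7\sqrt k/N\big)^k .
$$

By (B.3), $1\le4NI^2(7\sqrt k/N)^k$, which is the claimed bound. ∎

## Appendix C: Proof of Theorem 4

The following lemma lets different parts of the approximation change their pieces at different conditions, so that they can share spare pieces.

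**Lemma C.1.** *Let compact sets $Z_1,\dots,Z_R$ cover $X\times U$. Suppose that a feasible $P$-tuple for each $Z_r$ exists at every $x$. Then $I_f(\epsilon)\le(R+n(n+1))P$.*

*Proof.* Choose $h>0$ so that, for each $r$, the intersection of $X$ with any cube of side $h$ has a common feasible $P$-tuple for $Z_r$. For $r\in[R]$ and $\nu\in[n]$, put

$$
d_{r\nu}(x)=\frac{4R}h\operatorname{dist}\big(x_\nu,\ h(r/R+\mathbb Z)\big).
$$

For $r\ne r'$, one has $d_{r\nu}+d_{r'\nu}\ge4$. Thus, given $x$ and $\nu$, at most one $r$ satisfies $d_{r\nu}(x)<2$.

Each $r$ receives a main block of $P$ pieces. The hyperplanes on which some $d_{r\nu}$ vanishes cut $\mathbb R^n$ into cubes. On each cube meeting $X$, choose a common feasible tuple $\boldsymbol\ell$ for $Z_r$ and use, componentwise,

$$
\omega+\min\{1,d_{r1}(x),\dots,d_{rn}(x)\}\,(\boldsymbol\ell-\omega).
$$

This block is continuous because it equals $\omega$ on the hyperplanes.

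Each $\nu$ receives a spare block of $(n+1)P$ pieces. By Lemma A.1, there is a continuous tuple $\boldsymbol\ell_r(x)$ of this length that is everywhere feasible for $Z_r$. The spare block is

$$
\omega+\sum_r\min\{1,(2-d_{r\nu}(x))_+\}\,(\boldsymbol\ell_r(x)-\omega).
$$

At most one summand is nonzero, so all pieces of both kinds are admissible.

Fix $x$ and $r$. If $d_{r\nu}(x)\ge1$ for all $\nu$, main block $r$ is feasible for $Z_r$. Otherwise, some spare block equals $\boldsymbol\ell_r(x)$. Hence every point of $X\times U$ is served. ∎

**Proof of Theorem 4.** Since $N_f\le I_f$, it suffices to bound $I_f$ from above and $N_f$ from below.

*Upper bound.* Fix $\eta>0$ and $R\in\mathbb N$. Put

$$
A=H+\eta\,\mathrm{Id},\qquad\rho=\sqrt{\det A},\qquad V(x)=\int_U\rho(x,u)\,du,\qquad V^*=\max_XV .
$$

The function $F(x,t)=V(x)^{-1}\int_{U\cap\{u_1\le t\}}\rho(x,u)\,du$ is continuous. Hence the sets

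$$
Z_r=\{(x,u)\in X\times U:(r-1)/R\le F(x,u_1)\le r/R\}
$$

are compact and cover $X\times U$. Each section $Z_r(x)\subset U$ is convex and has $\rho$-mass $V(x)/R$.

Take a grid of cubes of side $h$ in $\mathbb R^m$. Given $x$ and $r$, choose $u_Q\in Q\cap Z_r(x)$ for each cube $Q$ meeting $Z_r(x)$. For sufficiently small $h$, independently of $x$, $r$ and these choices,

$$
H(x,\cdot)\prec A(x,u_Q)\ \text{ on }Q\cap U,\qquad\sum_Qh^m\rho(x,u_Q)\le(1+\eta)\frac{V^*}R .
$$

This follows from the uniform continuity of $H$ and $\rho$, together with the fact that the cubes meeting the boundary of a convex subset of $U$ have total volume $O(h)$, uniformly over such subsets. Fix this $h$.

Cover each such $Q$ by $K(Q,A(x,u_Q),\epsilon)$ ellipsoids. Project their centers onto $Q\cap U$ in the norm defined by $A(x,u_Q)$. The projection is nonexpansive, so the moved ellipsoids still cover $Q\cap U$.

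The tangent affine functions of $f_x$ at the new centers lie below $f_x$ on $U$. By Taylor's theorem, the largest gap $e$ between $f_x$ and their maximum on $Z_r(x)$ is less than $2\epsilon$. Raising them all by $e/2$ gives a feasible tuple for $Z_r$.

By the uniform form of (1), for all sufficiently small $\epsilon$, every such tuple has length at most $(1+\eta)^2c_m\epsilon^{-m/2}V^*/R$. Lemma C.1 yields

$$
\limsup_{\epsilon\to0}\epsilon^{m/2}I_f(\epsilon)\le\Big(1+\frac{n(n+1)}R\Big)(1+\eta)^2c_mV^* .
$$

Let $R\to\infty$ and then $\eta\to0$.

*Lower bound.* This is the classical covering argument [6]. Fix $x$; we may assume that $\int_U\sqrt{\det H(x,u)}\,du>0$. Take finitely many disjoint closed cubes $Q_j$ in the interior of $U$, and matrices $A_j$ with $0\prec A_j\prec H(x,\cdot)$ on $Q_j$. They can be chosen so that $\sum_j\operatorname{vol}(Q_j)\sqrt{\det A_j}$ is arbitrarily close to the integral. Slightly larger concentric cubes $Q_j'$ are still disjoint, lie in $U$, and satisfy the same matrix inequalities.

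Let $\ell$ be admissible at $x$, and put $s=f_x+\epsilon-\ell>0$. The points served by $\ell$ form the convex set $C=\{u\in U:s(u)<2\epsilon\}$. If $c$ minimizes $s$ on $Q_j'$, then

$$
s(u)\ge s(c)+\tfrac12(u-c)^\top A_j(u-c)\qquad(u\in Q_j').
$$

Thus $C\cap Q_j'$ lies in one translate of $\{w:w^\top A_jw\le4\epsilon\}$.

For small $\epsilon$, the diameter of this ellipsoid is less than the distance from $Q_j$ to $\partial Q_j'$. By convexity, a set $C$ that meets $Q_j$ then lies in $Q_j'$ and meets no other cube. Consequently,

$$
N_f(\epsilon)\ge\sum_jK(Q_j,A_j,\epsilon).
$$

Applying (1) and taking the supremum over the cubes, the matrices and $x$ completes the proof. ∎
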